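\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\m}{\mathbf m}
\newcommand{\ii}{\mathrm i}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Phase Retrieval from the Fewest Frequencies]{Inverting Local Spectrogram Measurements from the Fewest Possible Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many frequencies per shift must be kept from the spectrogram of a $D$-dimensional signal when the mask is supported on a cube of side $\delta$. Aliased Wigner distribution deconvolution needs at least $\delta+1$ of them when $D=1$. We show that the true number does not grow with $\delta$. For all large $\delta$ it equals $2^{D+1}$, which is four for time series and eight for images. For almost every mask, and for explicit Gaussian masks of any rational variance, $2^{D+1}$ frequencies determine every signal that the full spectrogram determines. With fewer, no mask determines all signals with connected support. Thus the redundancy four of generic frames is out of reach for local measurements when $D\geq2$. We also prove an exponential lower bound for nonvanishing signals, find the exact number of local masks needed for every shift size, and show that one extra frequency allows noise-robust convex recovery with narrow Gaussian masks.
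\end{abstract}

\maketitle

\section{Introduction}

In ptychographic imaging, a small probe is moved across a specimen and a detector records a diffraction pattern at each position \cite{Rod}. Recovering the specimen from these intensities is a \emph{phase retrieval problem}. Uniqueness theorems for it usually assume that the number of detector pixels grows with the size of the probe. Experiments suggest that this is unnecessary \cite{Batey,Edo}, and images have even been formed with $2\times2$ pixels \cite{Zhang}. In this paper, we find the exact number of pixels that uniqueness requires.

Let $[n]_0=\{0,\dots,n-1\}$. Fix integers $D\geq1$, $\delta\geq2$, and $d\geq2\delta$, and set
\[
\Omega=[\delta]_0^D,\qquad \Lambda=\Omega-\Omega=\{1-\delta,\dots,\delta-1\}^D.
\]
A signal is a complex vector $\x$ indexed by $\Z_d^D$. We write $\x\sim\y$ if $\x$ and $\y$ agree up to a global phase. Given masks $\m^{(0)},\dots,\m^{(K-1)}\in\C^\Omega$ and a shift size $a<\delta$ dividing $d$, the local correlation measurements of \cite{IPSV,IVW} are
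\begin{equation}\label{eq:local}
Y'_{k,\ell}(\x)=\Big|\sum_{n\in\Omega}x_{\ell+n}m^{(k)}_n\Big|^2,\qquad k\in[K]_0,\quad \ell\in a\Z_d^D.
\end{equation}
Our main interest is the case where $a=1$ and the masks are modulations of one mask $\m\in\C^\Omega$ by frequencies $\Xi=(\xi_0,\dots,\xi_{K-1})$ in $\R^D$. This gives the subsampled spectrogram
\begin{equation}\label{eq:spec}
Y_{k,\ell}(\x)=\Big|\sum_{n\in\Omega}x_{\ell+n}m_ne^{-2\pi\ii n\cdot\xi_k}\Big|^2,\qquad k\in[K]_0,\quad\ell\in\Z_d^D,
\end{equation}
in which each frequency is one detector pixel.

We call the sets $\ell+\Omega$, $\ell\in a\Z_d^D$, \emph{windows}. Two points $p,q$ are \emph{neighbors} if some window contains both. The measurements above are linear functions of the band
\[
T(\x\x^*)=(x_p\overline{x_q})_{p,q\text{ neighbors}}.
\]
We call $\x$ \emph{connected} if the neighbor graph on its support is connected. Nonvanishing signals are connected. The band determines $\x$ up to a global phase exactly when $\x$ is connected (Lemma \ref{lem:conn}), so no local measurements can recover more than the connected signals.

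Perlmutter, Merhi, Viswanathan, and Iwen \cite{PMVI} described how subsampling in frequency aliases the diagonals of the band, and they solved for the diagonals that escape aliasing. The following theorem summarizes what this gives.

\begin{thm}[See {\cite[Lemma 11]{PMVI}}]\label{thm:old}
Let $D=1$ and $2\leq\kappa\leq\delta$. Suppose that $K=\delta+\kappa-1$ divides $d$, and let $\xi_k=k/K$. Assume that for each $|\omega|<\kappa$ the length-$d$ discrete Fourier transform of $(m_n\overline{m_{n+\omega}})_n$ has no zero entry. Then the products $x_p\overline{x_q}$ with $|q-p|<\kappa$ are linear functions of $Y(\x)$.
\end{thm}

So $\delta+1$ frequencies determine the nonvanishing signals, and $2\delta-1$ determine all connected signals. Counting dimensions shows that a linear formula for the whole band needs $(2\delta-1)^D$ frequencies. However, a linear formula ignores the rank of $\x\x^*$. We therefore ask: \emph{how many frequencies are needed to determine the whole band, for every signal, if the rank is used?} Since $4N-4$ generic vectors do phase retrieval in $\C^N$ \cite{CEHV}, one might hope that the answer is four. As we will see, this is correct only in dimension one.

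\subsection{Main Results}

Let $\Phi$ be the $K\times|\Lambda|$ matrix with entries $\Phi_{k,\omega}=e^{2\pi\ii\omega\cdot\xi_k}$. We say that $\Xi$ is \emph{$s$-separating} if $\Phi\mathbf z\neq0$ for every nonzero $\mathbf z\in\C^\Lambda$ with at most $s$ nonzero entries. Almost every choice of $s$ frequencies is $s$-separating, and Lemma \ref{lem:sep} gives explicit rational examples. Let $n_\star$ be the point all of whose coordinates equal $\frac\delta2-\frac14$. For any array, $\|\cdot\|_\infty$ is the largest magnitude of an entry.

\begin{thm}[$2^{D+1}$ Frequencies Suffice]\label{thm:suff}
Let $\Xi$ be $2^{D+1}$-separating. For almost every $\m\in\C^\Omega$ and every $d\geq2\delta$, there is a constant $C=C(\m,\Xi,d)$ such that
\begin{equation}\label{eq:lip}
\|T(\x\x^*)-T(\y\y^*)\|_\infty\leq C\,\|Y(\x)-Y(\y)\|_\infty\qquad\text{for all }\x,\y.
\end{equation}
In particular, $Y$ determines every connected signal up to a global phase. If the frequencies are rational, then this holds for the mask
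\begin{equation}\label{eq:gauss}
m_n=\exp\big(-|n-n_\star|^2/(2\sigma^2)\big),\qquad n\in\Omega,
\end{equation}
for every rational $\sigma^2>0$.
\end{thm}

Note that the mask has only $\delta^D$ parameters while $d$ is arbitrary, and that no signal is excluded from \eqref{eq:lip}. Our second result shows that the number $2^{D+1}$ cannot be lowered.

\begin{thm}[Fewer Frequencies Fail]\label{thm:nec}
\leavevmode
\begin{enumerate}
\item Let $K<2^{D+1}$ and $\delta\geq D2^D+3$. For every mask and every choice of $K$ frequencies, there are connected signals $\x\not\sim\y$, differing only in the sign of one entry, with $Y(\x)=Y(\y)$.
\item Let $K\leq2^D+1$ and $\delta\geq\max\{10,2^{D-1}+1\}$, and let the $K$ frequencies be $K$-separating. Then for almost every mask there is such a pair in which $\x$ and $\y$ have no zero entries.
\end{enumerate}
\end{thm}

For images and large probes, eight pixels therefore suffice and seven do not. Five pixels in general position fail for a typical probe even if the specimen is known to be nonvanishing.

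These theorems also apply to the coded diffraction patterns of \cite[Theorem 3]{PMVI}. If $D=1$ and $\mathbf w\in\C^d$ has $\operatorname{supp}(\widehat{\mathbf w})\subseteq[\delta]_0$, then Fourier inversion gives
\[
\sum_{n=0}^{d-1}x_nw_{n-\ell}e^{-2\pi\ii nk/d}=\frac1d\sum_{n=0}^{\delta-1}\widehat x_{k-n}\widehat w_ne^{-2\pi\ii n\ell/d}.
\]
The squared magnitude of the right side has the form \eqref{eq:spec} for the reversal of $\widehat\x$, with the shift $\ell$ acting as the frequency $\ell/d$. For uniqueness, the $\delta+1$ or more shifts used in \cite{PMVI} can thus be replaced by four consecutive shifts, for almost every bandlimited mask. If $d$ is prime and $\delta\geq10$, then for almost every such mask any four shifts determine all signals with nonvanishing $\widehat\x$, and no three shifts do.

Theorem \ref{thm:suff} does not supply an algorithm. With one more frequency and a narrow mask, a semidefinite program recovers the band.

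\begin{thm}[Recovery Guarantees for Algorithm 1]\label{thm:alg}
Let $\Xi$ be $(2^{D+1}+1)$-separating, and let
\[
\nu=\min\big\{\|\Phi\mathbf z\|_\infty:\ \|\mathbf z\|_\infty=1,\ |\operatorname{supp}(\mathbf z)|\leq2^{D+1}+1\big\}\in(0,1].
\]
Let $0<t\leq(\nu/(9|\Lambda|))^2$ and $m_n=t^{2|n-n_\star|^2-D/8}$. Given $Y(\x)+N$, for any signal $\x$ and any real noise $N$, Algorithm 1 in Section \ref{sec:rec} computes an array $X_e$ with
\begin{equation}\label{eq:band}
|(X_e)_{p,q}-x_p\overline{x_q}|\leq4\nu^{-1}t^{-|q-p|^2}\|N\|_\infty
\end{equation}
for all neighbors $p,q$. Suppose in addition that $\x\neq0$ is connected, that its smallest nonzero magnitude is $\mu$, and that $\eta=4\nu^{-1}t^{-D(\delta-1)^2}\|N\|_\infty<\mu^2/2$. Then the output $\x_e$ satisfies
\begin{equation}\label{eq:signal}
\min_{\phi}\|\x-e^{\ii\phi}\x_e\|_\infty\leq\frac{2d^D\|\x\|_\infty}{\mu^2}\,\eta+\sqrt\eta.
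\end{equation}
\end{thm}

The bound \eqref{eq:band} is independent of $d$ and $\x$. The permitted values of $t$ are very small, so we do not claim that these constants are practical. Our last result treats larger shifts.

\begin{thm}[Arbitrary Shift Sizes]\label{thm:shift}
If $K=2(2a)^D$, then for almost every family of masks the measurements \eqref{eq:local} determine $T(\x\x^*)$ for every $\x$. If $K<2(2a)^D$ and $\delta$ is large enough in terms of $a$ and $D$, then every family of masks fails to determine some connected signal.
\end{thm}

The critical number of measurements is therefore $2^{D+1}d^D$ for every shift size.

\subsection{Related Work}

Guarantees that cover all nonvanishing or all connected periodic signals appear in \cite{Bar,BF,ESMBC,IPSV,IVW,LCHSS,PMVI} for $D=1$ and in \cite{IPSV2} for $D=2$. The connectivity condition is taken from this literature; see especially \cite{Bar,LCHSS}. These works recover diagonals of $\x\x^*$ linearly, so the number of frequencies or masks grows with $\delta$. For $a>1$ and $D=1$, the linear approach of \cite{MFK,PS} needs $a(2\delta-a)$ masks, compared with $4a$ in Theorem \ref{thm:shift}. Chen and Fannjiang \cite{CF} prove uniqueness for images with a random mask and fully oversampled diffraction patterns.

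Two one-dimensional results are closer to ours in the number of frequencies. Jaganathan, Eldar, and Hassibi \cite{JEH} obtain guarantees from as few as $4a$ frequencies per shift for nonvanishing signals on an interval, working inward from one end. Bendory, Cheng, and Edidin \cite{BCE} show that a \emph{generic} periodic signal is determined by fewer than $4d$ samples of its spectrogram with a generic short mask. Theorem \ref{thm:suff} needs neither an endpoint nor a generic signal. Lower bounds on the stability of local measurements are proved in \cite{IMP}. We know of no earlier result showing that locality raises the redundancy needed for uniqueness above four.

Our proofs borrow several ideas. Complexifying the problem and applying elimination theory follows Conca, Edidin, Hering, and Vinzant \cite{CEHV}. The fact that an outermost antidiagonal bounds the rank, or the inertia, of a matrix is used by Cubitt, Montanaro, and Winter \cite{CMW} and by Chen et al.\ \cite{Chen}. Kech \cite{Kech} builds on it to give $5N-6$ nonlocal vectors for which PhaseLift \cite{CSV} recovers every signal in $\C^N$. A periodic band has no outermost antidiagonal. We create one with a weighted maximum principle, which can be viewed as a Gr\"obner degeneration of a determinantal variety \cite{Stu}.

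Section \ref{sec:prelim} fixes notation and states three preliminary lemmas. Section \ref{sec:gauss} analyzes narrow Gaussian masks. Section \ref{sec:rec} proves the recovery guarantees, and Section \ref{sec:lower} proves the lower bounds.

\section{Notation and Preliminary Results}\label{sec:prelim}

Since $d\geq2\delta$, the difference of two neighbors $p,q$ has a unique representative in $\Lambda$, which we denote by $q-p$. Let $\mathcal B$ be the space of complex arrays $X=(X_{p,q})$ indexed by ordered pairs of neighbors, including the pairs with $p=q$. The \emph{blocks} of $X$ are the matrices
\[
X^{(\ell)}=(X_{\ell+i,\ell+j})_{i,j\in\Omega},\qquad\ell\in a\Z_d^D.
\]
Let $\mathcal V\subseteq\mathcal B$ be the set of arrays whose blocks all have rank at most two. It is a closed cone, cut out by $3\times3$ minors, and it contains every difference $T(\x\x^*)-T(\y\y^*)$.

For $a=1$ and $\m,\m'\in\C^\Omega$, define a linear map on $\mathcal B$ by
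\begin{equation}\label{eq:lift}
\mathcal A_{\m,\m'}(X)_{k,\ell}=\sum_{i,j\in\Omega}m_im'_j\,\Phi_{k,j-i}\,X^{(\ell)}_{i,j}.
\end{equation}
Expanding the square in \eqref{eq:spec} gives $Y(\x)=\mathcal A_{\m,\overline\m}(T(\x\x^*))$.

The next three lemmas are standard, and we prove them in the appendix.

\begin{lem}\label{lem:conn}
A signal $\x$ is connected if and only if $T(\y\y^*)=T(\x\x^*)$ implies $\y\sim\x$.
\end{lem}

\begin{lem}\label{lem:sep}
Let $M\geq(2\delta-1)^D$ be an integer. The frequencies
\[
\xi_k=\frac kM\big(1,\,2\delta-1,\,\dots,\,(2\delta-1)^{D-1}\big),\qquad k\in[s]_0,
\]
are $s$-separating, and so is almost every choice of $s$ frequencies. If $D=1$ and $d$ is prime, then so are any $s$ distinct elements of $\frac1d[d]_0$.
\end{lem}

\begin{lem}\label{lem:elim}
Let $\mathcal L_\theta$ be a linear map on $\mathcal B$ whose matrix entries are polynomials in $\theta\in\C^M$ with coefficients in a field $\mathbb F\subseteq\C$. If $\ker\mathcal L_{\theta_0}\cap\mathcal V=\{0\}$, then there is a polynomial $P$ over $\mathbb F$ such that $P(\theta_0)\neq0$ and $\ker\mathcal L_\theta\cap\mathcal V=\{0\}$ whenever $P(\theta)\neq0$.
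\end{lem}

We will also use the following fact. If $P(\m,\m')$ is a nonzero polynomial, then $P(\m,\overline\m)$ is a nonzero polynomial in the real and imaginary parts of $\m$, so it vanishes only on a null set.

\section{Gaussian Masks and Antidiagonals of Low-Rank Matrices}\label{sec:gauss}

For $b\in\Z^D$, let $Q_b=b+\{0,1\}^D$ and
\[
e_b(s)=\frac12\sum_{c=1}^D(s_c-b_c)(s_c-b_c-1),\qquad g_b(n)=e_b(2n).
\]
On $\Z^D$, the function $e_b$ takes nonnegative integer values and vanishes exactly on $Q_b$. Expanding the squares shows that
\begin{equation}\label{eq:para}
g_b(i)+g_b(j)=|j-i|^2+2e_b(i+j).
\end{equation}
We will let $b$ range over the $a^D$ points of
\[
B=\{\delta-a,\ \delta-a+2,\ \dots,\ \delta+a-2\}^D.
\]
When $a=1$ there is only one such point, and we write $g(n)=g_b(n)=2|n-n_\star|^2-D/8$.

The goal of this section is the following result about the masks $t^{g_b}$.

\begin{thm}\label{thm:narrow}
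Let $\Xi$ be $2^{D+1}$-separating, and let $t>0$ be sufficiently small. If $X\in\mathcal V$ satisfies
\begin{equation}\label{eq:kernel}
\sum_{i,j\in\Omega}t^{g_b(i)+g_b(j)}\,\Phi_{k,j-i}\,X^{(\ell)}_{i,j}=0\qquad\text{for all }k\in[K]_0,\ b\in B,\ \ell\in a\Z_d^D,
\end{equation}
then $X=0$.
\end{thm}

The proof concentrates one block of $X$ on the set
\[
\mathcal C_b=\{(i,j)\in\Omega\times\Omega:\ i+j\in Q_b\},
\]
which is a union of $2^D$ antidiagonals. We first show that a low-rank matrix supported on this set is sparse.

\begin{lem}\label{lem:anti}
Let $b\in\Z^D$.
\begin{enumerate}
\item The map $(i,j)\mapsto j-i$ is injective on $\mathcal C_b$.
\item Let $s\in Q_b$. Any finite subset of $\Z^D$ can be numbered $i_1,\dots,i_r$ so that $i_\alpha+(s-i_\beta)\notin Q_b$ whenever $\alpha>\beta$.
\item A matrix $Z$ supported on $\mathcal C_b$ has at most $2^D\operatorname{rank}(Z)$ nonzero entries.
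\end{enumerate}
\end{lem}

\begin{proof}
We have $i+j\equiv j-i\pmod2$, and the points of $Q_b$ are distinct modulo $2$. So $j-i$ determines $i+j$, which proves (1).

For (2), choose $u\in\{\pm1\}^D$ so that $s$ is the only maximizer of $s'\mapsto u\cdot s'$ on $Q_b$. Number the points so that $u\cdot i_\alpha$ is nondecreasing. If $\alpha>\beta$, then $s'=s+i_\alpha-i_\beta$ satisfies $s'\neq s$ and $u\cdot s'\geq u\cdot s$. Hence $s'\notin Q_b$.

For (3), fix $s\in Q_b$. Let $(i_\alpha,s-i_\alpha)$, $1\leq\alpha\leq r$, be the positions of the nonzero entries of $Z$ with $i+j=s$, numbered as in (2). The submatrix $(Z_{i_\alpha,s-i_\beta})_{\alpha,\beta}$ is upper triangular with nonzero diagonal, so $r\leq\operatorname{rank}(Z)$. Now sum over the $2^D$ choices of $s$.
\end{proof}

The next lemma selects the block. For $0<t<1$, we use the weighted norm
\[
\|X\|_t=\max_{p,q}t^{|q-p|^2}|X_{p,q}|.
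\]

\begin{lem}\label{lem:max}
Let $X\in\mathcal B$ with $\|X\|_t=1$. There are $\ell\in a\Z_d^D$ and $b\in B$ such that the matrix $Z_{i,j}=t^{g_b(i)+g_b(j)}X^{(\ell)}_{i,j}$ satisfies
\begin{equation}\label{eq:conc}
\max_{(i,j)\in\mathcal C_b}|Z_{i,j}|=1\qquad\text{and}\qquad|Z_{i,j}|\leq t^2\quad\text{for }(i,j)\notin\mathcal C_b.
\end{equation}
\end{lem}

\begin{proof}
Let $(p,q)$ attain the norm, and lift $p$ and $q$ to points of a common window in $\Z^D$. For $\ell\in a\Z^D$, both points lie in $\ell+\Omega$ if and only if
\begin{equation}\label{eq:inwindow}
|p_c+q_c-2\ell_c-(\delta-1)|\leq\delta-1-|q_c-p_c|\qquad\text{for }1\leq c\leq D.
\end{equation}
Choose $\ell$ so that each number $p_c+q_c-2\ell_c-(\delta-1)$ lies in $\{1-a,\dots,a\}$. This choice minimizes every left side in \eqref{eq:inwindow}. Since \eqref{eq:inwindow} holds for some window, it holds for this one.

The point $p+q-2\ell$ lies in $\{\delta-a,\dots,\delta+a-1\}^D=\bigcup_{b\in B}Q_b$. Hence $(p-\ell,q-\ell)\in\mathcal C_b$ for some $b\in B$. By \eqref{eq:para}, we have $|Z_{i,j}|\leq t^{2e_b(i+j)}$ for all $i,j$, and $|Z_{p-\ell,q-\ell}|=1$.
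\end{proof}

Note that $Z=\Delta X^{(\ell)}\Delta$ for a positive diagonal matrix $\Delta$. Thus $Z$ has the same rank as $X^{(\ell)}$, and the same inertia if $X^{(\ell)}$ is Hermitian.

\begin{proof}[The Proof of Theorem \ref{thm:narrow}]
Suppose that \eqref{eq:kernel} has a nonzero solution in $\mathcal V$ for each $t$ in a sequence tending to zero. Normalize each solution so that $\|X\|_t=1$, and apply Lemma \ref{lem:max}. We obtain matrices $Z$ of rank at most two that satisfy \eqref{eq:conc} and
\begin{equation}\label{eq:Zker}
\sum_{i,j\in\Omega}\Phi_{k,j-i}Z_{i,j}=0\qquad\text{for all }k.
\end{equation}
Along a subsequence, $b$ is constant and these matrices converge. The limit is nonzero, is supported on $\mathcal C_b$, has rank at most two, and satisfies \eqref{eq:Zker}. By Lemma \ref{lem:anti}, it has at most $2^{D+1}$ nonzero entries, and they have distinct values of $j-i$. These entries form a nonzero vector in $\ker\Phi$ with at most $2^{D+1}$ nonzero coordinates. This contradicts the assumption on $\Xi$.
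\end{proof}

\section{Recovery Guarantees}\label{sec:rec}

We first pass from narrow Gaussians to almost all masks, and to Gaussians of any rational variance.

\begin{proof}[The Proof of Theorem \ref{thm:suff}]
Fix $d$. By Theorem \ref{thm:narrow} with $a=1$, there is a $t_0>0$ such that $\ker\mathcal A_{\m,\m'}\cap\mathcal V=\{0\}$ when $\m=\m'=t_0^g$. Let $P(\m,\m')$ be the polynomial given by Lemma \ref{lem:elim}. For almost every $\m$ we have $P(\m,\overline\m)\neq0$. For such $\m$, the function $\|\mathcal A_{\m,\overline\m}(X)\|_\infty$ has a positive minimum on the compact set $\{X\in\mathcal V:\|X\|_\infty=1\}$. This gives \eqref{eq:lip}. The union of the exceptional sets over all $d$ is still a null set, and the claim about connected signals follows from Lemma \ref{lem:conn}.

If the frequencies are rational, then the entries of $\Phi$ are algebraic, so we may take $P$ to have algebraic coefficients. Since $g$ takes nonnegative integer values, $P(t^g,t^g)$ is a polynomial in $t$ with algebraic coefficients. It is nonzero at $t_0$, and therefore at every transcendental number. For rational $\sigma^2>0$, the number $t=e^{-1/(4\sigma^2)}$ is transcendental by the Hermite--Lindemann theorem. For this $t$, the mask $t^g$ is a positive multiple of \eqref{eq:gauss}.
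\end{proof}

\begin{proof}[The Proof of the First Part of Theorem \ref{thm:shift}]
Consider the linear map
\[
X\longmapsto\Big(\sum_{i,j\in\Omega}m^{(k)}_im'^{(k)}_jX^{(\ell)}_{i,j}\Big)_{k,\ell},
\]
with the entries of all the vectors $\m^{(k)},\m'^{(k)}$ as parameters. By Lemma \ref{lem:sep}, there is a $2^{D+1}$-separating set $\Xi$ of $2^{D+1}$ frequencies. Take the $\m^{(k)}$ to be the $2(2a)^D$ masks $t^{g_b(n)}e^{-2\pi\ii n\cdot\xi}$ with $b\in B$ and $\xi\in\Xi$, and take the $\m'^{(k)}$ to be their conjugates. For small $t$, Theorem \ref{thm:narrow} shows that the kernel meets $\mathcal V$ only at zero. By Lemma \ref{lem:elim}, the same holds for almost every family of masks paired with its conjugate.
\end{proof}

We now turn to the algorithm. For the rest of this section, $a=1$, $\m=t^g$, and $\mathcal A=\mathcal A_{\m,\m}$. We set $\sgn(z)=z/|z|$ for $z\neq0$ and $\sgn(0)=1$.

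\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1. Banded Semidefinite Recovery and Phase Propagation}
\smallskip\hrule\smallskip
\noindent\textbf{Inputs}
\begin{enumerate}
\item The noisy measurements $\widetilde Y=Y(\x)+N$.
\item The mask and frequencies of Theorem \ref{thm:alg}.
\end{enumerate}
\textbf{Steps}
\begin{enumerate}
\item Let $X_e$ minimize $\|\mathcal A(X)-\widetilde Y\|_\infty$ over all $X\in\mathcal B$ whose blocks are Hermitian and positive semidefinite.
\item Find a maximum spanning tree of the neighbor graph on $\Z_d^D$, with edge weights $|(X_e)_{p,q}|$.
\item Set $u_p=1$ at a root, and set $u_q=\overline{\sgn((X_e)_{p,q})}\,u_p$ whenever $q$ is a child of $p$.
\end{enumerate}
\textbf{Output}

\noindent The estimate $\x_e$ with entries $(\x_e)_p=\sqrt{(X_e)_{p,p}}\;u_p$.
\smallskip\hrule\medskip

The analysis uses a quantitative version of Theorem \ref{thm:narrow}, with inertia in place of rank.

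\begin{lem}\label{lem:inertia}
Let $\nu$ and $t$ be as in Theorem \ref{thm:alg}. If every block of $E\in\mathcal B$ is Hermitian and has at most one negative eigenvalue, then $\|\mathcal A(E)\|_\infty\geq\frac\nu2\|E\|_t$.
\end{lem}

\begin{proof}
We may assume that $\|E\|_t=1$. Take $\ell$, $b$, and $Z$ from Lemma \ref{lem:max}, and let $\varepsilon=\nu/(4|\Lambda|)$. The assumption on $t$ gives $t^2\leq(4/9)^4\varepsilon^4$, so
\begin{equation}\label{eq:tsmall}
23t^2<\varepsilon^4\qquad\text{and}\qquad|\Omega|^2t^2\leq\nu/4.
\end{equation}
Call an entry of $Z$ \emph{large} if its magnitude exceeds $\varepsilon$. We claim that for each $s\in Q_b$, the antidiagonal $i+j=s$ contains at most one conjugate pair of large off-diagonal entries.

Suppose that it contains two. Their four indices form a set $I$ that is invariant under $i\mapsto s-i$. For $0\leq\lambda\leq1$, let $H_\lambda$ be the principal submatrix of $Z$ on $I$, with each entry off this antidiagonal multiplied by $\lambda$. Each $H_\lambda$ is Hermitian.

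Number $I$ as in Lemma \ref{lem:anti}(2). List the rows of $H_\lambda$ as $i_1,\dots,i_4$ and the columns as $s-i_1,\dots,s-i_4$. In this arrangement the diagonal entries are large, the entries below the diagonal have magnitude at most $t^2$, and all entries have magnitude at most one. Every permutation other than the identity uses an entry below the diagonal. Hence
\[
|\det H_\lambda|\geq\varepsilon^4-23t^2>0,
\]
and so the inertia of $H_\lambda$ does not depend on $\lambda$. The matrix $H_0$ is a direct sum of two invertible $2\times2$ matrices with zero diagonal, so it has two negative eigenvalues. Then $H_1$ has two negative eigenvalues, and $Z$ has at least two. This contradiction proves the claim.

The set $\mathcal C_b$ contains at most one diagonal position. It therefore holds at most $2^{D+1}+1$ large entries, and the largest has magnitude one. By Lemma \ref{lem:anti}(1) and the definition of $\nu$, there is a $k$ for which the contribution of these entries to
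\[
\mathcal A(E)_{k,\ell}=\sum_{i,j\in\Omega}\Phi_{k,j-i}Z_{i,j}
\]
has magnitude at least $\nu$. The other entries in $\mathcal C_b$ contribute at most $|\Lambda|\varepsilon=\nu/4$. By \eqref{eq:conc} and \eqref{eq:tsmall}, the entries outside $\mathcal C_b$ also contribute at most $\nu/4$.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:alg}]
Applying Lemma \ref{lem:inertia} to feasible arrays shows that the objective in Step (1) is coercive, so a minimizer exists. Let $E=X_e-T(\x\x^*)$. Since $T(\x\x^*)$ is feasible, $\|\mathcal A(E)\|_\infty\leq2\|N\|_\infty$. Each block of $E$ is a positive semidefinite matrix minus one of rank at most one, so it has at most one negative eigenvalue. Lemma \ref{lem:inertia} now gives \eqref{eq:band}.

For the second claim, note that every entry of $E$ has magnitude at most $\eta$. Edges inside $\operatorname{supp}(\x)$ have weight at least $\mu^2-\eta>\eta$, and all other edges have weight at most $\eta$. Since $\x$ is connected, the tree in Step (2) contains a spanning tree of $\operatorname{supp}(\x)$. Let $w_p=u_p\overline{\sgn(x_p)}$. On each edge of this subtree,
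\[
|w_p-w_q|=\big|\sgn((X_e)_{p,q})-\sgn(x_p\overline{x_q})\big|\leq2\eta/\mu^2.
\]
Thus, on $\operatorname{supp}(\x)$, the numbers $w_p$ are within $2d^D\eta/\mu^2$ of one unimodular constant. Finally, $\big|\sqrt{(X_e)_{p,p}}-|x_p|\big|\leq\sqrt\eta$ for all $p$. The triangle inequality gives \eqref{eq:signal}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

All of our examples have the form
\begin{equation}\label{eq:pair}
\x=\mathbf v+\mathbf e_0,\qquad\y=\mathbf v-\mathbf e_0,\qquad v_0=0,\quad\mathbf v\neq0,
\end{equation}
where $\mathbf e_0$ is the unit vector at the origin. Then $\x\not\sim\y$, and $\x\x^*-\y\y^*=2(\mathbf v\mathbf e_0^*+\mathbf e_0\mathbf v^*)$ is real-linear in $\mathbf v$. Only the windows containing the origin can tell $\x$ from $\y$. For $a=1$ there are $\delta^D$ such windows, but together they meet about $(2\delta)^D$ complex entries of $\mathbf v$. This is the source of the factor $2^{D+1}$.

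\begin{proposition}\label{prop:count}
Let $M=\lceil\delta/a\rceil$, and suppose that
\begin{equation}\label{eq:count}
KM^D<2\big((M-1)a+\delta\big)^D-2(2a-1)^D.
\end{equation}
Then for every family of $K$ masks there are connected signals of the form \eqref{eq:pair} with $Y'(\x)=Y'(\y)$.
\end{proposition}

\begin{proof}
There are $M^D$ windows containing the origin. Their union is the cube
\[
U=\{-(M-1)a,\dots,\delta-1\}^D,
\]
whose side is at most $2\delta-1<d$. Set $\mathbf v=1$ outside $U$ and $\mathbf v=0$ on $U_0=\{1-a,\dots,a-1\}^D$. The condition $Y'(\x)=Y'(\y)$ is a system of $KM^D$ homogeneous real-linear equations in the entries of $\mathbf v$ on $U\setminus U_0$. By \eqref{eq:count}, it has a nonzero solution.

It remains to check connectivity. Points at distance one are neighbors because $a<\delta$, so the complement of $U$ is connected. Each $p\in U\setminus U_0$ has a coordinate with $|p_c|\geq a$. If $p_c\geq a$, then $a+[\delta]_0$ contains both $p_c$ and $\delta$. If $p_c\leq-a$, then $-Ma+[\delta]_0$ contains both $p_c$ and $-(M-1)a-1$. In either case $p$ has a neighbor outside $U$. Finally, the origin is a neighbor of every point of $U$, and $\mathbf v$ is nonzero at one of them.
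\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:nec}(1) and the Second Part of Theorem \ref{thm:shift}]
After division by $M^D$, the right side of \eqref{eq:count} tends to $2(2a)^D$ as $\delta\to\infty$. This completes the proof of Theorem \ref{thm:shift}. If $a=1$, $K\leq2^{D+1}-1$, and $\delta\geq D2^D+3$, then Bernoulli's inequality gives
\[
2(2\delta-1)^D-K\delta^D\geq\delta^{D-1}(\delta-D2^D)\geq3,
\]
which implies \eqref{eq:count}.
\end{proof}

Counting equations does not show that $\mathbf v$ can avoid zeros. For that we need the equations to be independent, which we prove by isolating one monomial in a determinant.

\begin{proof}[The Proof of Theorem \ref{thm:nec}(2)]
Extend masks by zero outside $\Omega$, and set $\mathbf v=1$ outside $\Lambda$. The windows containing the origin are those with $\ell=-n$, $n\in\Omega$. For these,
\begin{equation}\label{eq:diff}
\tfrac12\big(Y_{k,-n}(\x)-Y_{k,-n}(\y)\big)=\sum_{\omega\in\Lambda\setminus\{0\}}\big(\overline{m_n}\,m_{n+\omega}\Phi_{k,-\omega}\,v_\omega+m_n\overline{m_{n+\omega}}\,\Phi_{k,\omega}\,\overline{v_\omega}\big).
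\end{equation}
This defines a real-linear map $R:\C^{\Lambda\setminus\{0\}}\to\R^{K|\Omega|}$.

\smallskip\noindent\emph{Step 1: Reduction to a determinant.}
Fix $\omega^*\in\Lambda\setminus\{0\}$. We will show that, for almost every mask, the restriction of $R$ to $\{v_{\omega^*}=0\}$ is onto. Then $\ker R$ contains a vector with $v_{\omega^*}=1$. There are finitely many choices of $\omega^*$, and a real vector space is not a finite union of proper subspaces. So $\ker R$ contains a vector with no zero entries, as required.

Consider the matrix with rows $(n,k)$ and columns $(\omega,+)$, $(\omega,-)$, whose entries are
\[
m'_nm_{n+\omega}\Phi_{k,-\omega}\qquad\text{and}\qquad m_nm'_{n+\omega}\Phi_{k,\omega},
\]
respectively. When $\m'=\overline\m$, this is the matrix of $R$ in the coordinates $v_\omega,\overline{v_\omega}$. It therefore suffices to find a set $\Gamma$ of $K|\Omega|$ columns with $\omega\notin\{0,\omega^*\}$ whose determinant is a nonzero polynomial in $(\m,\m')$.

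Call a map $\pi:\Gamma\to\Omega$ an \emph{assignment} if it is $K$-to-one and $\pi(\omega,\pm)+\omega\in\Omega$ for every column. Laplace expansion along the blocks of rows with fixed $n$ writes the determinant as
\begin{equation}\label{eq:laplace}
\sum_\pi\pm\,\mathcal M_\pi\prod_{n\in\Omega}\det\big(\Phi_{k,\mp\omega}\big)_{k\in[K]_0,\ (\omega,\pm)\in\pi^{-1}(n)}.
\end{equation}
Here the monomial $\mathcal M_\pi$ has a factor $m'_nm_{n+\omega}$ for each column $(\omega,+)$ assigned to $n$, and a factor $m_nm'_{n+\omega}$ for each column $(\omega,-)$ assigned to $n$. We will construct $\Gamma$ together with an assignment $\pi_0$ whose term is nonzero and whose monomial occurs in no other term.

\smallskip\noindent\emph{Step 2: The assignment.}
We work one coordinate at a time. For $1\leq c\leq D$, we attach to each $(n_1,\dots,n_c)\in[\delta]_0^c$ a group of $2^c+1$ tuples $(\omega_1,\dots,\omega_c,\pm)$, each carrying a real label $\lambda_c$. These will have the following properties.
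\begin{itemize}
\item[(a)] The groups are disjoint, and $n_h+\omega_h\in[\delta]_0$ for $h\leq c$.
\item[(b)] Always $\omega_1\notin\{0,\omega_1^*\}$, and $\omega_1$ has constant sign within each group.
\item[(c)] For fixed $n_1,\dots,n_{c-1}$, all labels in the group of $n_c$ exceed all labels in the group of $n_c+1$.
\end{itemize}

For $c=1$, let $\theta=1+1/\delta$. For $|\omega_1|<\delta$ with $\omega_1\notin\{0,\omega_1^*\}$, label $(\omega_1,+)$ by $\omega_1$ and $(\omega_1,-)$ by $\theta\omega_1$. These labels are distinct, and there are at least $2\delta-4$ of each sign. Let $H=\lceil\delta/2\rceil$, so that $3H\leq2\delta-4$ because $\delta\geq10$. Take the $3H$ positive labels and the $3(\delta-H)$ negative labels that are closest to zero. List them in decreasing order, and give consecutive triples to $n_1=0,\dots,\delta-1$.

Properties (b) and (c) are clear. For (a), let $n_1<H$. Each permitted value of $\omega_1$ supplies two consecutive labels, and at most one positive value is skipped. Hence
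\[
0<n_1+\omega_1\leq n_1+\lceil3(H-n_1)/2\rceil+1\leq\lceil3H/2\rceil+1\leq\delta-1.
\]
The case $n_1\geq H$ follows in the same way, with $(n_1,\omega_1,H)$ replaced by $(\delta-1-n_1,-\omega_1,\delta-H)$.

For $c\geq2$, choose a linear form $\alpha_c$ in the first $c-1$ coordinates that is injective on $\Z^{c-1}$ and satisfies $|\alpha_c|<\frac12$ on $\Lambda$. The group of $(n_1,\dots,n_{c-1})$ has $S=2^{c-1}+1\leq\delta$ members. Extend each of them by every $\omega_c\in\{1-\delta,\dots,\delta-1\}$, and use the labels
\[
\lambda_c(\omega,\pm)=\omega_c\pm\alpha_c(\omega).
\]
By (b), these $S(2\delta-1)$ labels are distinct. List them in decreasing order, and give consecutive groups of $2S-1=2^c+1$ to $n_c=0,\dots,\delta-1$. There are enough labels because $S\leq\delta$.

Only (a) needs checking. The tuple in position $r=0,1,\dots$ has
\[
\omega_c=\delta-1-\lfloor r/S\rfloor,\qquad n_c=\lfloor r/(2S-1)\rfloor,
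\]
and $n_c\leq\lfloor r/S\rfloor\leq2n_c+1$. Thus $\delta-2-n_c\leq n_c+\omega_c\leq\delta-1$. This gives (a) when $n_c\leq\delta-2$. When $n_c=\delta-1$, we use $\omega_c\geq1-\delta$ instead.

After stage $D$, keep any $K$ members of the group of each $n\in\Omega$. This defines $\Gamma$ and $\pi_0$. By (b), the $K$ vectors $\mp\omega$ within a group are distinct. Since $\Xi$ is $K$-separating, the term of $\pi_0$ in \eqref{eq:laplace} is nonzero.

\smallskip\noindent\emph{Step 3: Uniqueness of the monomial.}
Suppose that $\mathcal M_\pi=\mathcal M_{\pi_0}$. We show by induction on $c$ that the $c$-th coordinates of $\pi$ and $\pi_0$ agree. Assume that their earlier coordinates agree. Give the variables $m_n$ and $m'_n$ the weights
\[
n_1^2\ \text{ and }\ \theta n_1^2\quad\text{if }c=1,\qquad\qquad n_c^2+2\alpha_c(n)n_c\ \text{ and }\ n_c^2-2\alpha_c(n)n_c\quad\text{if }c\geq2.
\]
A column $\gamma=(\omega,\pm)$ assigned to $n$ contributes to the weight of the monomial
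\[
\beta n_c^2+2n_c\lambda_c(\gamma)+(\text{a term depending only on }\gamma\text{ and }n_1,\dots,n_{c-1}),
\]
where $\beta=1+\theta$ if $c=1$ and $\beta=2$ otherwise. The first terms have the same sum for all assignments. The last terms agree for $\pi$ and $\pi_0$ by the induction hypothesis. Therefore
\begin{equation}\label{eq:rearr}
\sum_{\gamma\in\Gamma}\pi(\gamma)_c\,\lambda_c(\gamma)=\sum_{\gamma\in\Gamma}\pi_0(\gamma)_c\,\lambda_c(\gamma).
\end{equation}

Split $\Gamma$ into classes according to the first $c-1$ coordinates of $\pi_0(\gamma)$. The contribution of one class to the left side of \eqref{eq:rearr} is
\[
\sum_{h=1}^{\delta-1}\ \sum_{\gamma:\ \pi(\gamma)_c\geq h}\lambda_c(\gamma).
\]
Each inner sum runs over a subset of the class whose size is the same for $\pi$ and $\pi_0$. By (c), the subset selected by $\pi_0$ is the unique subset of that size with the smallest sum of labels. So \eqref{eq:rearr} forces all of these subsets to agree, which completes the induction. Hence $\pi=\pi_0$, and \eqref{eq:laplace} is a nonzero polynomial.
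\end{proof}

\begin{remark}\label{rem:equi}
Some condition on the frequencies is needed in Theorem \ref{thm:suff}. Let $D=1$ and $\xi_k=k/K$, where $K$ divides $2\delta-2$. Take $\mathbf v=\zeta\mathbf e_{\delta-1}$ in \eqref{eq:pair}, with $\zeta\neq0$ and $\operatorname{Re}(\overline{m_0}m_{\delta-1}\zeta)=0$. Only $n=0$ contributes to \eqref{eq:diff}, and $\Phi_{k,\delta-1}=\pm1$, so $Y(\x)=Y(\y)$. Thus $2\delta-2$ equally spaced frequencies fail on a connected signal for every mask, although four adjacent frequencies succeed for almost every mask.
\end{remark}

\section{Future Work}

Several questions remain open. For nonvanishing signals, large $\delta$, and typical masks and frequencies, we have only placed the threshold between $2^D+2$ and $2^{D+1}$. These bounds agree when $D=1$. We also do not know whether a bounded number of equally spaced frequencies can suffice when arithmetic obstructions like that of Remark \ref{rem:equi} are absent. The masks in Theorem \ref{thm:shift} are unrelated to one another, and one would like to use modulations of a single mask when $a>1$. Finally, our argument gives no estimate of the constant in \eqref{eq:lip} for wide masks. A well-conditioned algorithm for such masks, and for circular apertures, would bring these results closer to practice.

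\section*{Appendix}

Here we prove the lemmas of Section \ref{sec:prelim}.

\begin{proof}[The Proof of Lemma \ref{lem:conn}]
If the bands agree, then $|y_p|=|x_p|$ for all $p$, and $y_p/x_p=y_q/x_q$ for all neighbors $p,q$ in $\operatorname{supp}(\x)$. When $\x$ is connected, this ratio is constant. When $\x$ is not connected, changing its sign on one component gives a signal $\y\not\sim\x$ with the same band.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:sep}]
As $\omega$ ranges over $\Lambda$, the numbers $\sum_c(2\delta-1)^{c-1}\omega_c$ are $(2\delta-1)^D$ consecutive integers. They are distinct modulo $M$, so $\Phi$ is a Vandermonde matrix with $s$ rows and distinct nodes. Any $s$ or fewer of its columns are therefore independent. The minors of $\Phi$ are real-analytic in the frequencies, so a minor that is nonzero in this example is nonzero almost everywhere. The last claim follows from Chebotar\"ev's theorem that every minor of the discrete Fourier matrix of prime order is nonzero \cite{Tao}.
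\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem:elim}]
The set $\ker\mathcal L_\theta\cap\mathcal V$ is the common zero set of finitely many homogeneous polynomials $f_h$ in $X$, namely the coordinates of $\mathcal L_\theta(X)$ and the $3\times3$ minors of the blocks. Their coefficients lie in $\mathbb F[\theta]$. At $\theta_0$ their only common zero is the origin. By Hilbert's Nullstellensatz, there is then an integer $r\geq3$ such that, at $\theta_0$, the linear map
\[
(q_h)_h\longmapsto\sum_hq_hf_h,\qquad q_h\text{ homogeneous of degree }r-\deg f_h,
\]
is onto the space of forms of degree $r$. Let $P(\theta)$ be a maximal minor of its matrix, in the monomial bases, that is nonzero at $\theta_0$. If $P(\theta)\neq0$, then the map is again onto. In that case each $X_{p,q}^r$ vanishes on $\ker\mathcal L_\theta\cap\mathcal V$, so this set is $\{0\}$.
\end{proof}

\end{document}
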